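# The Factor-Three Threshold for Randomness in Three-Secret Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In three-secret sharing, a dealer holds a triple of secrets from a known domain and prepares three shares, each pair of which must disclose one secret and nothing further. Anilkumar et al. found the minimum randomness for all binary domains and gave an information-theoretic lower bound for arbitrary ones. We determine how closely this minimum can be bounded over arbitrary finite alphabets, under perfect security. Their bound is always within a factor of three of the minimum, as is a weaker bound computable in polynomial time. Approximation within any smaller constant factor is NP-hard, even when the domain is listed explicitly. The same factor answers their direct-sum question for general alphabets. For every $\epsilon>0$, some domain needs exactly $3$ random bits for one instance and at most $1+\epsilon$ bits per instance in long blocks. Another needs at least $3-\epsilon$ bits per instance at every block length, although their bound for it is one bit.

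## I. Introduction

This paper concerns the randomness needed for three-secret sharing (3SS). A dealer holds secrets $(x_1,x_2,x_3)$ from a publicly known finite domain $\mathcal S$ and produces three shares. Each of three parties sees a different pair of shares. Party $\mathsf P_i$ must recover $x_i$ and learn nothing beyond it. Let $\rho(\mathcal S)$ be the least number of random bits with which this can be done, and let $\rho_\infty(\mathcal S)$ be the limiting cost per instance when many instances are shared together.

Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran [1] determined $\rho(\mathcal S)$ for every $\mathcal S\subseteq\{0,1\}^3$. Their main tool is a lower bound $L(\mathcal S)$, valid over all alphabets, which satisfies $L\le\rho_\infty\le\rho$. It is tight for all but two binary families, and they settle those two by counting. They leave open whether a gap between $L$ and $\rho$, for binary or larger alphabets, comes from savings over blocks ($\rho_\infty<\rho$) or from slack in the bound ($L<\rho_\infty$).

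We ask how far such a characterization can be carried beyond binary secrets. A short argument shows that $\rho\le 3L$ always holds, and that a factor of three can be achieved in polynomial time. Our contribution is that this factor is *optimal* in three senses.

1. **No efficiently computable bound is better, unless P = NP.** For each fixed $m\ge7$, it is NP-hard to distinguish $\rho\le m+4\lceil\sqrt m\rceil$ from $\rho=3m$ (Theorem 5).
2. **Savings over blocks can account for the whole factor.** For every $\epsilon>0$, there is a domain with $L=1$, $\rho_\infty\le1+\epsilon$ and $\rho=3$ (Theorem 6). The block schemes are perfectly correct and perfectly private.
3. **So can slack in the bound.** For every $\epsilon>0$, there is an explicit domain with $L=1$ and $\rho_\infty\ge3-\epsilon$ (Theorem 4).

All these domains have large alphabets, and each pair of secrets has a common part.

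Randomness in multi-secret sharing was studied through entropy inequalities in [2], [3], and 3SS has been used to bound the randomness of securely computing AND [4]. The closest work after [1] is by Marszalik [5]. It keeps the secrets binary, classifies all domains for four parties on a complete graph, and characterizes when one random bit suffices on any graph. Applebaum and Nir [6] prove hardness of estimating the share size for a single secret when the access structure is the input. Here the access structure is fixed, and the difficulty lies in the relation among the secrets. Savings over blocks are known in communication complexity [7] and zero-error coding [8]. Like [8], we obtain them from graphs whose chromatic number is much larger than their fractional chromatic number.

Several ingredients are adapted from other areas. The reduction uses Håstad's test [9], with noise confined to one bit of a vector. To turn a test into a domain of secrets, we use the dense model method of Green and Tao [10], in the form given in [11], [12]; see [13] for its use in counting subgraphs. Inner products were used for related purposes in number-on-the-forehead communication [14], [15], and Theorem 4 uses the discrepancy estimate of [16]. Our schemes share sparse vectors by techniques from private information retrieval [17] and multi-point function sharing [18].

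Section III compares the information-theoretic bound with $\rho$ and $\rho_\infty$. Section IV develops a scheme and a combinatorial lower bound, and derives Theorems 5 and 6 from them. Four supporting arguments are given in the appendices.

## II. Problem Setup

Logarithms are to base two, $[r]=\{1,\dots,r\}$, and $H_b$ is the binary entropy function. We write $A,B,C$ for the shares called $W_{12},W_{23},W_{31}$ in [1].

**Definition 1 ([1]).** Let $\mathcal S\subseteq\mathcal X_1\times\mathcal X_2\times\mathcal X_3$ be finite and nonempty. A *3SS scheme* for $\mathcal S$ consists of a random variable $R$ on a finite set $\mathcal R$, whose distribution does not depend on the secrets, and a map $(x,R)\mapsto(A,B,C)$. The views of $\mathsf P_1,\mathsf P_2,\mathsf P_3$ are $(A,C)$, $(A,B)$, $(B,C)$, respectively. We require the following for each $i\in[3]$ and $x\in\mathcal S$.

- **Correctness.** A fixed function of the view of $\mathsf P_i$ equals $x_i$ with probability one.
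- **Perfect privacy.** The distribution of that view depends on $x$ only through $x_i$.

The *randomness complexity* $\rho(\mathcal S)$ is the minimum of $\log|\mathcal R|$ over all schemes. Since $\rho(\mathcal S^n)$ is subadditive, we may define
$$\rho_\infty(\mathcal S):=\lim_n\tfrac1n\rho(\mathcal S^n)=\inf_n\tfrac1n\rho(\mathcal S^n).$$

**Definition 2.** The *characteristic graph* of coordinates $i,j$ is the bipartite graph with an edge $(x_i,x_j)$ for each $x\in\mathcal S$. Let $G_{ij}(x)$ be the connected component containing this edge. It is a function of $x_i$, and also a function of $x_j$. Thus $x_i$ determines two of $G_{12},G_{23},G_{31}$. Partition the values of $x_i$ occurring in $\mathcal S$ according to these two components, and call the parts *fibres*. Let $\ell(\mathcal S)$ be the logarithm of the size of the largest fibre, over all $i$.

The fibres can be found in polynomial time from a list of $\mathcal S$. All our examples have the following form.

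**Definition 3.** Let $\Gamma$ be a nonempty finite set of tuples $(u,v,w,s)$ with $s\in\mathbb F_2^m$. We call $u,v,w$ *tags*, and write
$$e_1=(w,u),\qquad e_2=(u,v),\qquad e_3=(v,w).$$
The *parity domain of width $m$* defined by $\Gamma$ is
$$\big\{\big((e_1,y_1),(e_2,y_2),(e_3,y_3)\big):\ y_i\in\mathbb F_2^m,\ (u,v,w,\,y_1+y_2+y_3)\in\Gamma\big\}.$$
It is *functional* if $(u,v,w)$ determines $s$ in $\Gamma$.

The $n$th power of a parity domain of width $m$ is a parity domain of width $nm$.

**Lemma 1.** A parity domain of width $m$ has $\ell=m$. In any scheme for it with $|\mathcal R|\le r$, the shares can be renamed as $[r]$-valued functions of $(x,R)$ so that perfect privacy still holds and
$$y_1=\phi_1(e_1,A,C),\qquad y_2=\phi_2(e_2,A,B),\qquad y_3=\phi_3(e_3,B,C)$$
with probability one, for fixed functions $\phi_i$.

*Proof.* If $(u,v,w,s)\in\Gamma$ and $i\ne j$, then every $(e_i,y_i)$ is adjacent to every $(e_j,y_j)$. So $e_i$ alone determines $G_{ij}$. Conversely, $G_{12},G_{23},G_{31}$ determine $u,v,w$, respectively. Hence the fibres are the sets $\{e_i\}\times\mathbb F_2^m$.

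By privacy, the distribution of $A$ is determined by $x_1$, and also by $x_2$. It therefore depends only on $G_{12}$. For each component, map the support of this distribution injectively into $[r]$. Do the same for $B$ and $C$. The two maps applied to the view of $\mathsf P_i$ are determined by $e_i$, which gives both properties. ∎

## III. Information-Theoretic Lower Bounds

The *residual information* [19] is $RI(X;Y)=I(X;Y)-\max_Q H(Q)$, where $Q$ ranges over variables that are functions of $X$ and also functions of $Y$. The maximum is attained by the connected component of $(X,Y)$ in the bipartite graph of its support.

The bounds of [1, Theorem 2] say that $\rho(\mathcal S)$ is at least
$$\big[H(X_1',X_2'|X_3')+RI(X_j';X_3')\big]+\big[H(X_1'',X_3''|X_2'')+RI(X_1'';X_2'')\big]-H(X_1).\tag{1}$$
Here $j\in\{1,2\}$, and $X,X',X''$ are distributed on $\mathcal S$ with $X_j'\sim X_j$ and $X_1''\sim X_1$. Let $L(\mathcal S)$ be the supremum of (1) over all these choices and all permutations of the parties. By [1, Remark 1], $L\le\rho_\infty$.

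**Theorem 2.** Every domain satisfies $\ell\le L\le\rho_\infty\le\rho\le3\ell$.

*Proof.* Only the first and last inequalities need proof. Suppose a largest fibre belongs to $\mathsf P_1$. In (1), take $j=1$ and $X'=X''=X$ with full support on $\mathcal S$. The first bracket is at least
$$H(X_1|X_3)+I(X_1;X_3)-H(G_{31})=H(X_1)-H(G_{31}).$$
Likewise, the second is at least $H(X_1)-H(G_{12})$. Hence
$$L\ge H(X_1)-H(G_{12})-H(G_{31}).$$
Let the distribution tend to one under which $X_1$ is uniform on the largest fibre. This gives $L\ge\ell$.

For the upper bound, let $N=2^\ell$, and let $z_i\in\mathbb Z_N$ be the position of $x_i$ in its fibre. With independent uniform $R_1,R_2,R_3\in\mathbb Z_N$, use the masking scheme of [1]:
$$A=(z_1+R_1,R_2),\qquad B=(z_2+R_2,R_3),\qquad C=(z_3+R_3,R_1).\tag{2}$$
The view of $\mathsf P_i$ determines $z_i$, and its distribution depends only on $z_i$. Appending $G_{12},G_{23},G_{31}$ to $A,B,C$, respectively, gives a scheme for $\mathcal S$. ∎

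**Lemma 3.** A functional parity domain of width $m$ has $L=m$.

*Proof.* We have $L\ge\ell=m$. For the converse, it suffices by symmetry to bound (1). Let $T$ be the tag common to $X_j$ and $X_3$, so that $X_j$ consists of $U$, $T$ and $Y_j$. Any two secrets determine the third. So the first bracket of (1) is at most
$$H(X_j'|X_3')+I(X_j';X_3')-H(T')=H(X_j)-H(T).$$
Similarly, the second is at most $H(X_1)-H(U)$. Thus (1) is at most $H(X_j)-H(T)-H(U)\le H(Y_j)\le m$. ∎

The bound $L$ therefore does not detect how $s$ depends on the tags. The next theorem shows that this dependence can nearly triple the cost at every block length.

**Theorem 4.** For $k\ge200$, let $\mathcal S_k$ be the parity domain of width one in which $u,v,w$ range over $\mathbb F_2^k$ and $s=\sum_{l=1}^k u_lv_lw_l$. Then
$$L(\mathcal S_k)=1\qquad\text{and}\qquad\rho_\infty(\mathcal S_k)\ge3-2H_b(100/k).$$

*Proof.* The first statement is Lemma 3. For the second we use the following estimate of Babai, Nisan and Szegedy [16]. If $u,v,w$ are independent uniform binary vectors, $I$ is a set of coordinates, and $f_1,f_2,f_3$ take values in $[-1,1]$, then
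$$\Big|\mathbb E\,f_1(e_1)f_2(e_2)f_3(e_3)(-1)^{\sum_{l\in I}u_lv_lw_l}\Big|\le(3/4)^{|I|/4}.\tag{3}$$
To see this, apply Cauchy–Schwarz twice, introducing independent copies $\tilde u,\tilde v$, and then average over $w$. This bounds the fourth power of the left side by the probability that $(u_l+\tilde u_l)(v_l+\tilde v_l)=0$ for all $l\in I$.

Take an optimal scheme for $\mathcal S_k^n$, so that $r=|\mathcal R|\le2^{3n}$, and rename its shares by Lemma 1. Let the secrets be uniform on $\mathcal S_k^n$. Write $E=(U,V,W)$ for the tags and $s(E)\in\mathbb F_2^n$ for the prescribed sum. Given $E$, any two of $Y_1,Y_2,Y_3$ are independent and uniform.

By privacy, the law of $(A,B)$ given $E$ depends only on $e_2$, and that of $(A,C)$ depends only on $e_1$. So if $P$ is the joint law of $(E,A,B,C)$ and
$$Q(e,a,b,c)=P(e)\,P(a,b|e_2)\,P(c|a,e_1),$$
then $D(P\|Q)=I(B;C|A,E)$. Let $\mathcal C$ be the event $\phi_1+\phi_2+\phi_3=s(E)$. Since $P(\mathcal C)=1$, data processing gives
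$$I(B;C|A,E)\ge-\log Q(\mathcal C).$$

Expanding the indicator of $\mathcal C$,
$$Q(\mathcal C)=2^{-n}\sum_{J\subseteq[n]}\mathbb E_Q(-1)^{\sum_{j\in J}(\phi_1+\phi_2+\phi_3+s(E))_j}.$$
Put $h=H_b(100/k)$. The terms with $|J|\le100n/k$ sum to at most $2^{hn}$. For any other $J$, apply (3) separately to each $(a,b,c)\in[r]^3$. The term is then at most $r^3(3/4)^{25n}\le2^{-n}$. Therefore $Q(\mathcal C)\le2^{-n}(2^{hn}+1)$, and
$$I(B;C|A,E)\ge n-hn-1.$$

Correctness for $\mathsf P_2$ and privacy against $\mathsf P_1$ give
$$H(B|A,C,E)\ge H(Y_2|A,C,E,Y_1)=H(Y_2|E,Y_1)=n.$$
Adding the last two bounds yields $H(B|A,E)\ge2n-hn-1$. By symmetry, the same bound holds for $H(A|B,E)$. Finally, using privacy against $\mathsf P_2$,
$$\begin{aligned}\log r&\ge H(A,B|E,Y_1,Y_2,Y_3)=H(A,B|E,Y_2)\\&\ge H(A|B,E)+H(B|A,E)-n\ \ge\ 3n-2hn-2.\end{aligned}$$
Divide by $n$ and let $n\to\infty$. ∎

## IV. 3SS Schemes and Lower Bounds for Parity Domains

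In this section we prove the two main results.

**Theorem 5.** Fix $m\ge7$. Given a parity domain $\mathcal S$ of width $m$ as an explicit list of triples, it is NP-hard to distinguish
$$\rho(\mathcal S)\le m+4\lceil\sqrt m\rceil\qquad\text{from}\qquad\rho(\mathcal S)=3m.$$

**Theorem 6.** For every $\epsilon>0$, there is a domain $\mathcal S$ with
$$L(\mathcal S)=1,\qquad\rho_\infty(\mathcal S)\le1+\epsilon,\qquad\rho(\mathcal S)=3.$$

**Remark 1.** Fix $\epsilon\in(0,2]$ and a constant $c_0$, and consider lower bounds $b(\mathcal S)$ satisfying $b\le\rho\le(3-\epsilon)b+c_0$. For large $m$, such a bound separates the two cases of Theorem 5. Hence none is computable in polynomial time unless P = NP, whereas $\ell$ achieves the factor three. Moreover, unless NP = coNP, no sound proof system with polynomial-time verification certifies such a bound for every domain by a proof of polynomial length.

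### A. A Randomness-Efficient Scheme

When $y_1+y_2+y_3=0$, one mask of $m$ bits suffices, as for Families 7 and 8 in [1]. We show that little more is needed when the parties can locally adjust their secrets so that the sum has small Hamming weight.

**Lemma 7.** Let $\mathcal S$ be the parity domain of width $m$ defined by $\Gamma$. Let $\Psi:\mathbb F_2^d\times\mathbb F_2^d\to\mathbb F_2^m$ be bilinear, let $\mathcal Z$ be a finite set of *keys*, and let $o_i(e_i,z)\in\mathbb F_2^m$ be fixed functions. Suppose that, given $(u,v,w,s)\in\Gamma$, the dealer can use a fixed random source on a set $\mathcal R_0$ to sample $(z_1,z_2,z_3)\in\mathcal Z^3$ so that:

1. the distribution of $z_i$ depends only on $e_i$;
2. the *error* $\xi=s+\sum_i o_i(e_i,z_i)$ always lies in the image of $\Psi$.

Then $\rho(\mathcal S)\le m+4d+3\log|\mathcal Z|+\log|\mathcal R_0|$.

*Proof.* The dealer places $u,v,w$ in $A,B,C$, respectively. It samples the keys and delivers $z_i$ to $\mathsf P_i$ by (2).

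Next it chooses $\alpha,\beta$ with $\Psi(\alpha,\beta)=\xi$ by a fixed rule. Using $4d$ random bits, it splits them uniformly as
$$\alpha=\alpha_A+\alpha_B+\alpha_C,\qquad\beta=\beta_A+\beta_B+\beta_C,$$
and places $(\alpha_F,\beta_F)$ in share $F$. Then $\xi$ is the sum of the nine terms $\Psi(\alpha_F,\beta_{F'})$. Each term can be computed by some party. Assign it to one such party, and let $\xi_i$ be the sum of the terms assigned to $\mathsf P_i$. The vectors
$$\tilde y_i=y_i+o_i(e_i,z_i)+\xi_i$$
sum to zero. Finally, the dealer draws a uniform $R'\in\mathbb F_2^m$ and places $R'$, $R'+\tilde y_2$, $R'+\tilde y_1$ in $A,B,C$, respectively.

Party $\mathsf P_i$ obtains $e_i,z_i,\xi_i,\tilde y_i$, and hence $y_i$. For privacy, condition on the secrets and all three keys. The part of the view coming from (2) has a distribution determined by $z_i$. The four visible pieces of $\alpha,\beta$ are uniform and independent of that part. Given all of these, the last pair is uniform subject to having sum $\tilde y_i$, which is a function of $x_i$, $z_i$ and the visible pieces. So the conditional law of the view depends only on $(x_i,z_i)$. Condition 1 now gives privacy. ∎

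The following claim is proved in Appendix A.

**Claim 8.** There is a bilinear $\Psi$ with $d=\lceil\sqrt m\rceil$ whose image contains all vectors of weight at most one. For $1/m\le\epsilon\le1$, there is one with $d\le9\epsilon^{1/4}m$ whose image contains all vectors of weight at most $\epsilon m$.

### B. A Combinatorial Lower Bound

We first show that any saving over (2) produces a labelling of the pairs of tags. The number of labels does not depend on the number of tags. Put
$$N=2^m,\qquad\kappa_m=(N+1)^{N^6}.$$

**Lemma 9.** Suppose the parity domain of width $m$ defined by $\Gamma$ has $\rho<3m$. Then there are labellings $\lambda_i(e_i)\in[\kappa_m]$ with the following property. For every $j\in[\kappa_m]^3$, there is an $s\in\mathbb F_2^m$ such that no $(u,v,w,s)\in\Gamma$ has $(\lambda_1(e_1),\lambda_2(e_2),\lambda_3(e_3))=j$.

*Proof.* Take a scheme with $|\mathcal R|<N^3$ and rename its shares into $[N^3]$ by Lemma 1. Label $e_i$ by the family $(K_i(y))_{y\in\mathbb F_2^m}$, where $K_i(y)\subseteq[N^3]^2$ is the support of the view of $\mathsf P_i$ when $x_i=(e_i,y)$. These $N$ sets are disjoint, so there are at most $\kappa_m$ labels. Pairs of tags that do not occur are labelled arbitrarily.

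Suppose one triple of labels $(K_1,K_2,K_3)$ occurs with every $s$. For each $y=(y_1,y_2,y_3)$, choose tags with these labels and with $(u,v,w,y_1+y_2+y_3)\in\Gamma$. Let $M_y$ be the support of $(A,B,C)$ for the resulting secrets. Its projections onto the three views are exactly $K_1(y_1),K_2(y_2),K_3(y_3)$.

The set $\mathcal A$ of values of $A$ in $M_y$ is a projection of $K_1(y_1)$ and also of $K_2(y_2)$. It is therefore the same for all $y$. Fix $(b,c)\in K_3(0)$. For every $(y_1,y_2)$, there is an $a$ with $(a,b,c)\in M_{(y_1,y_2,0)}$. These values of $a$ are distinct, because $(a,c)$ determines $y_1$ and $(a,b)$ determines $y_2$. Thus $|\mathcal A|\ge N^2$.

Now let $a\in\mathcal A$, and choose $b$ with $(a,b)\in K_2(0)$. For every $y_3$, there is a $c$ with $(a,b,c)\in M_{(0,0,y_3)}$. These $N$ values of $c$ are distinct, and each has $(a,c)\in K_1(0)$. Hence $|K_1(0)|\ge N^3$. But $K_1(0)$ is the support of a view for one triple of secrets, so $|K_1(0)|\le|\mathcal R|<N^3$, a contradiction. ∎

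Labellings of overlapping pairs are difficult to rule out directly. We reduce the task to one about three separate sets.

**Definition 4.** A *template of width $m$* is a family $\mu=(\mu_s)_{s\in\mathbb F_2^m}$ of distributions on a finite set $T_1\times T_2\times T_3$. It is *$\delta$-ambiguous* if, for all maps $\Lambda_i:T_i\to[\kappa_m]$, there is a $j\in[\kappa_m]^3$ such that
$$\Pr_{t\sim\mu_s}\big[\Lambda_i(t_i)=j_i\text{ for all }i\big]\ge\delta\qquad\text{for every }s.\tag{4}$$

Given a template and an integer $k$, let $q\ge2$ be the least power of two with $q\ge\max_i|T_i|$, and regard each $T_i$ as a subset of $\mathbb F_q$. Let the tags range over $\Omega=\mathbb F_q^{k+1}\times\mathbb F_q^{k+1}$. For $u=(u',u'')$ and $v=(v',v'')$, define
$$\tau(u,v)=u''_0+v'_0+\sum_{l=1}^k u''_lv'_l.$$
Let $\mathcal S(\mu,k)$ be the parity domain defined by
$$\Gamma=\big\{(u,v,w,s):(\tau(e_1),\tau(e_2),\tau(e_3))\in\operatorname{supp}\mu_s\big\}.$$
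It has at most $2^{3m}q^{6k+6}$ elements.

The next lemma, proved in Appendix B, says that the overlapping tags are worth no more than shared randomness when the number of labels is fixed. It is essential that $k$ does not depend on $q$.

**Lemma 10.** For every $\kappa$ and $\eta>0$, there is a $k$ such that the following holds for every $q$. For any $\lambda_1,\lambda_2,\lambda_3:\Omega^2\to[\kappa]$, there are jointly distributed random maps $\Lambda_1,\Lambda_2,\Lambda_3:\mathbb F_q\to[\kappa]$ such that, for all $t\in\mathbb F_q^3$ and $j\in[\kappa]^3$,
$$\Big|\Pr_{u,v,w}\big[\lambda_i(e_i)=j_i\ \forall i\ \big|\ \tau(e_i)=t_i\ \forall i\big]-\Pr_\Lambda\big[\Lambda_i(t_i)=j_i\ \forall i\big]\Big|\le\eta.$$
Here $u,v,w$ are independent and uniform on $\Omega$.

**Lemma 11.** For every $m$ and $\delta>0$, there is a $k$ such that every $\delta$-ambiguous template $\mu$ of width $m$ has $\rho(\mathcal S(\mu,k))=3m$.

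*Proof.* Take $k$ from Lemma 10 with $\kappa=\kappa_m$ and $\eta=\delta/(2\kappa^3)$. Lemma 1 and Theorem 2 give $\rho\le3m$. Suppose $\rho<3m$. Let $\lambda$ be given by Lemma 9, and let $\Lambda$ be the corresponding random maps.

Every outcome of $\Lambda$ satisfies (4) for some $j$. So one fixed $j$ satisfies (4) with probability at least $\kappa^{-3}$. For this $j$ and every $s$,
$$\mathbb E_{t\sim\mu_s}\Pr_\Lambda\big[\Lambda_i(t_i)=j_i\ \forall i\big]\ge\delta\kappa^{-3}>\eta.$$
By Lemma 10, for every $s$ there are $t\in\operatorname{supp}\mu_s$ and tags with $\tau(e_i)=t_i$ and $\lambda_i(e_i)=j_i$ for all $i$. This contradicts the choice of $\lambda$. ∎

### C. Hardness of Approximation

A *Label Cover* instance has disjoint sets of variables $I,I'$, alphabets $\Sigma,\Sigma'$, and a list of constraints $(p,p',\pi)$ with $p\in I$, $p'\in I'$ and $\pi:\Sigma'\to\Sigma$. An assignment gives values $\mathrm{val}(p)\in\Sigma$ and $\mathrm{val}(p')\in\Sigma'$. It satisfies the constraint if $\pi(\mathrm{val}(p'))=\mathrm{val}(p)$.

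We use the following consequence of the PCP and parallel repetition theorems [20], [21]. For every $\sigma>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most a $\sigma$ fraction of the constraints.

*Proof of Theorem 5.* Let $G=\mathbb F_2^m$, $\kappa=\kappa_m$ and $\sigma=1/(16m\kappa^6)$. Given an instance, put
$$T_1=I\times G^\Sigma,\qquad T_2=T_3=I'\times G^{\Sigma'}.$$
The distribution $\mu_s$ is sampled as follows.

1. Choose a uniform constraint $(p,p',\pi)$, and independent uniform $a\in G^\Sigma$ and $b\in G^{\Sigma'}$.
2. Independently for each $l\in\Sigma'$, let $\xi_l\in G$ be zero with probability $1/2$, and a uniformly chosen unit vector otherwise.
3. Set $c_l=a_{\pi(l)}+b_l+\xi_l+s$, and output $\big((p,a),(p',b),(p',c)\big)$.

The reduction outputs $\mathcal S(\mu,k)$, where $k$ is given by Lemma 11 for $\delta=1/(2\kappa^3)$. The numbers $m,k,|\Sigma|,|\Sigma'|$ are constants, and $q=O(|I|+|I'|)$. So the domain can be listed in deterministic polynomial time.

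Suppose that an assignment satisfies all constraints. Each party computes $t_i=\tau(e_i)$ from its tags, and sets
$$o_1=a_{\mathrm{val}(p)},\qquad o_2=b_{\mathrm{val}(p')},\qquad o_3=c_{\mathrm{val}(p')}.$$
For every $t\in\operatorname{supp}\mu_s$, the error $s+o_1+o_2+o_3=\xi_{\mathrm{val}(p')}$ has weight at most one. Claim 8 and Lemma 7, with $|\mathcal Z|=|\mathcal R_0|=1$, give $\rho\le m+4\lceil\sqrt m\rceil$.

For the other case we use the following claim, proved in Appendix C.

**Claim 12.** Suppose every assignment satisfies at most a $\sigma$ fraction of the constraints. Then, for all $f_i:T_i\to\{0,1\}$ and all $s$,
$$\big|\mathbb E_{\mu_s}f_1(t_1)f_2(t_2)f_3(t_3)-\mathbb E_{\mu_0}f_1(t_1)f_2(t_2)f_3(t_3)\big|\le2\sqrt{m\sigma}.$$

Given maps $\Lambda_i:T_i\to[\kappa]$, some triple of labels has probability at least $\kappa^{-3}$ under $\mu_0$. By the claim, it has probability at least $\kappa^{-3}-2\sqrt{m\sigma}=\delta$ under every $\mu_s$. Thus $\mu$ is $\delta$-ambiguous, and $\rho=3m$ by Lemma 11. ∎

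### D. Savings over Blocks

The template for Theorem 6 gives two parties points on a sphere that are either equal or nearly antipodal. A fixed number of labels cannot always distinguish the two cases. A typical hyperplane does distinguish them in most coordinates of a block. The main task is to choose the hyperplanes so that they work for every outcome of the dealer's randomness, without leaking any information.

*Proof of Theorem 6.* Fix an integer $K\ge3$, and let $D=\kappa_1^2$. Choose a set $\Theta$ of $4KD$ unit vectors in $\mathbb R^D$, any $D$ of which are linearly independent. For a unit vector $t$, the $D$th smallest of the numbers $|\langle t,\theta\rangle|$, $\theta\in\Theta$, is positive and continuous in $t$. By compactness, it is always at least some $\gamma\in(0,1]$. Define
$$\mathrm{bad}(t,\theta)=\max\{0,\,1-|\langle t,\theta\rangle|/\gamma\}.$$
For each $t$, fewer than $D$ of these values are nonzero, so
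$$\mathbb E_{\theta\in\Theta}\,\mathrm{bad}(t,\theta)\le\frac1{4K}.\tag{5}$$
Put $\mathcal Z=\Theta^K$, $M=2K^2|\mathcal Z|$ and $\zeta=\gamma/M$.

**The domain.** Let $T$ be a finite set of unit vectors such that every unit vector is within distance $\zeta/2$ of $T$. Take $T_1=\{*\}$ and $T_2=T_3=T$. Let $\mu_0$ be uniform on the triples $(*,t,t)$. Let $\mu_1$ be uniform on the triples $(*,t,t')$ with $\|t+t'\|\le\zeta$. The latter pairs are the edges of a finite Borsuk graph.

Given $\Lambda_1,\Lambda_2,\Lambda_3$, colour $t\in T$ by $(\Lambda_2(t),\Lambda_3(t))$. The closed $\zeta/2$-neighbourhoods of the $D$ colour classes cover the unit sphere. The Lyusternik–Shnirel'man theorem [22] states that if $D$ closed sets cover the unit sphere of $\mathbb R^D$, then one contains an antipodal pair. So there are $t,t'$ of the same colour with $\|t+t'\|\le\zeta$. The triples $(*,t,t)$ and $(*,t,t')$ receive the same labels. Hence $\mu$ is $|T|^{-2}$-ambiguous.

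Let $\mathcal S=\mathcal S(\mu,k)$, with $k$ from Lemma 11. Then $\rho(\mathcal S)=3$. The supports of $\mu_0$ and $\mu_1$ are disjoint, so $\mathcal S$ is functional, and $L(\mathcal S)=1$ by Lemma 3.

**The keys.** Let $n$ be a multiple of $K$. Split $[n]$ into $K$ equal segments, and let $b(j)$ be the segment containing $j$. In $\mathcal S^n$, the tags of $\mathsf P_2$ determine a vector $\mathbf t\in T^n$, and those of $\mathsf P_3$ determine $\mathbf t'\in T^n$. For every $j\in[n]$,
$$\text{either }\ s_j=0\text{ and }t_j'=t_j,\qquad\text{or }\ s_j=1\text{ and }\|t_j+t_j'\|\le\zeta.\tag{6}$$
A key $z\in\mathcal Z$ specifies one hyperplane for each segment. Define
$$\Phi_{\mathbf t}(z)=\frac1n\sum_{j=1}^n\mathrm{bad}(t_j,z_{b(j)}),\qquad g_{\mathbf t}(z)=\Big\lfloor M\max\Big\{0,\frac1K-\Phi_{\mathbf t}(z)\Big\}\Big\rfloor.$$
By (5), some key has $\Phi_{\mathbf t}\le1/(4K)$, so $g_{\mathbf t}$ is not identically zero. Let $\omega_{\mathbf t}$ be the distribution proportional to $g_{\mathbf t}$. The following is proved in Appendix D.

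**Claim 13.** If (6) holds, then $\omega_{\mathbf t}$ and $\omega_{\mathbf t'}$ have a coupling $(z,z')$ in which $z$ and $z'$ always differ in at most one of their $K$ entries.

The dealer samples this coupling and uses $z$ and $z'$ as the keys of $\mathsf P_2$ and $\mathsf P_3$. The key of $\mathsf P_1$ is constant. Condition 1 of Lemma 7 then holds exactly.

There are at most $(M+1)^{2|\mathcal Z|}$ pairs of weight functions $(g_{\mathbf t},g_{\mathbf t'})$. Fix one coupling for each pair that arises, and let the source consist of one independent sample from each coupling. Then $|\mathcal R_0|$ is bounded independently of $n$.

**The error.** Set $o_1=0$ and
$$(o_2)_j=\mathbf 1\big[\langle t_j,z_{b(j)}\rangle<0\big],\qquad(o_3)_j=\mathbf 1\big[\langle t_j',z'_{b(j)}\rangle<0\big].$$
Consider a coordinate $j$ with $z_{b(j)}=z'_{b(j)}=\theta$. If $s_j=0$, the error at $j$ is zero. If $s_j=1$ and the error is nonzero, then the two inner products are both negative or both nonnegative. In that case,
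$$|\langle t_j,\theta\rangle|\le|\langle t_j+t_j',\theta\rangle|\le\zeta\le\gamma/2,$$
so $\mathrm{bad}(t_j,\theta)\ge1/2$. Since $\Phi_{\mathbf t}(z)\le1/K$ on the support of $\omega_{\mathbf t}$, there are at most $2n/K$ such coordinates. The segment on which the keys may differ contributes at most $n/K$ more.

The error thus always has weight at most $3n/K$. Lemma 7 and Claim 8 give
$$\rho(\mathcal S^n)\le n+36(3/K)^{1/4}n+O(1),$$
where the last term does not depend on $n$. Choosing $K$ large enough gives $\rho_\infty(\mathcal S)<1+\epsilon$. ∎

## V. Discussion

Over all finite domains with $\rho>0$, Theorems 2, 4 and 6 give
$$\max_{\mathcal S}\frac{\rho}{L}=\sup_{\mathcal S}\frac{\rho}{\rho_\infty}=\sup_{\mathcal S}\frac{\rho_\infty}{L}=3.$$
Both sources of a gap considered in [1] therefore occur, and each can be arbitrarily close to the largest possible. At the same time, unless P = NP, no polynomial-time lower bound has a better worst-case ratio than the bound of [1].

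We have not addressed the amortized complexity of the two exceptional binary families in [1]. Our constructions rely on long tags, which cost no randomness because each is known to two parties. We leave open whether three remains the threshold for approximation, and for savings over blocks, when all three characteristic graphs are connected.

## Appendix A: Proof of Claim 8

For the first statement, place the $m$ coordinates in distinct cells of a $d\times d$ array. Let $\Psi(\alpha,\beta)$ be the restriction of $\alpha\beta^{\mathsf T}$ to those cells. Its image contains zero and every unit vector.

For the second, take $M=\lceil4\sqrt\epsilon\,m\rceil\le5\sqrt\epsilon\,m$ buckets. Put each coordinate in three independently and uniformly chosen buckets, allowing repetitions. The probability that some set of $j\le\epsilon m$ coordinates meets fewer than $j$ buckets is at most
$$\sum_{1\le j\le\epsilon m}\binom mj\binom Mj\Big(\frac jM\Big)^{3j}\le\sum_{1\le j\le\epsilon m}\Big(\frac{\mathrm e^2mj}{M^2}\Big)^j\le\sum_{j\ge1}\Big(\frac{\mathrm e^2}{16}\Big)^j<1.$$
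Fix an outcome with no such set. By Hall's theorem, any set of at most $\epsilon m$ coordinates can be matched to distinct buckets containing them.

Apply the first construction to each bucket, with separate variables, and let $\Psi$ be the sum of the resulting maps. Its image contains every vector of weight at most $\epsilon m$. If the bucket sizes are $n_1,\dots,n_M$, then $\sum_b n_b\le3m$. By Cauchy–Schwarz,
$$d=\sum_b\lceil\sqrt{n_b}\rceil\le M+\sqrt{3mM}\le(5+\sqrt{15})\,\epsilon^{1/4}m\le9\epsilon^{1/4}m.\qquad∎$$

## Appendix B: Proof of Lemma 10

All expectations are uniform. For $t\in\mathbb F_q$, let $\nu_t(u,v)=q\cdot\mathbf 1[\tau(u,v)=t]$. Let $\mathcal K$ be the convex hull of the functions $f(u)f'(v)$ with $f,f':\Omega\to[-1,1]$. It contains the constants $0$ and $1$, and is closed under negation and pointwise products. We need two properties of $\tau$.

**(a)** For fixed $u,v$ and uniform $w$, the values $\tau(v,w)$ and $\tau(w,u)$ are independent and uniform. This holds because the first depends on $w$ only through $w'$ and the second only through $w''$, and they contain the additive terms $w'_0$ and $w''_0$.

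**(b)** Every $h\in\mathcal K$ satisfies $|\mathbb E(\nu_t-1)h|\le q^{1-k/2}$. To see this, write $\nu_t-1=\sum_{\chi\ne1}\chi(\tau-t)$, summing over nontrivial additive characters of $\mathbb F_q$. The $q^k\times q^k$ matrix with entries $\chi(\sum_l a_lb_l)$ has orthogonal rows of norm $q^{k/2}$. Its correlation with a product $f(a)f'(b)$, where $|f|,|f'|\le1$, is therefore at most $q^{-k/2}$. Fix the remaining coordinates of $u,v$, apply this bound, and sum over $\chi$.

**Step 1: a bounded model of each labelling.** Let
$$\mathcal H=\{h\in q^2\mathcal K:\ |h|\le1\text{ pointwise}\}.$$
This set is compact, convex and closed under negation. Fix $i$ and $t\in\mathbb F_q$. Put $g_j=\nu_t\cdot\mathbf 1[\lambda_i=j]$ for $j\in[\kappa]$, so that $\sum_j g_j=\nu_t$. We claim that, for large $k$, there are nonnegative functions $p_j$ on $\Omega^2$ with $\sum_j p_j=1$ pointwise and
$$\sum_j\mathbb E(g_j-p_j)h_j\le\eta/3\qquad\text{for all }(h_1,\dots,h_\kappa)\in\mathcal H^\kappa.\tag{7}$$

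By the minimax theorem, it is enough to find such functions for each fixed $(h_1,\dots,h_\kappa)$. At each point, let $p$ put all its mass on an index that maximizes $h_j$. The left side of (7) is then at most $\mathbb E(\nu_t-1)\max_j h_j$.

Choose a polynomial that approximates the maximum of $\kappa$ variables within $\eta/12$ on $[-1,1]^\kappa$. Let $\Delta$ be its degree and $c_1$ the sum of the absolute values of its coefficients. Both depend only on $\kappa$ and $\eta$. Each monomial in $h_1,\dots,h_\kappa$ of degree at most $\Delta$ lies in $q^{2\Delta}\mathcal K$. Using (b) and $\mathbb E|\nu_t-1|\le2$, we get
$$\mathbb E(\nu_t-1)\max_j h_j\le\eta/6+c_1q^{2\Delta+1-k/2}.$$
For a suitable $k$ depending only on $\kappa$ and $\eta$, this is at most $\eta/3$ for every $q\ge2$. This proves (7).

Set all but one of the $h_j$ to zero, and restore the indices $i,t$. Since $\mathcal H=-\mathcal H$,
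$$\big|\mathbb E(g_{i,t,j}-p_{i,t,j})h\big|\le\eta/3\qquad\text{for all }h\in\mathcal H.\tag{8}$$

**Step 2: replacing the three labellings.** By (a) and the uniformity of $\tau(u,v)$, the conditioning event in the lemma has probability $q^{-3}$. So the conditional probability in the lemma equals
$$\mathbb E_{u,v,w}\prod_{i=1}^3 g_{i,t_i,j_i}(e_i).$$
Replace the factors by $p_{i,t_i,j_i}(e_i)$, one at a time. When the factor on $(u,v)$ is replaced, it is multiplied by
$$h(u,v)=\mathbb E_w\,F(v,w)F'(w,u),$$
where $F,F'$ are the other two current factors. Both take values in $[0,q]$, so $h\in q^2\mathcal K$. Also, $F$ is bounded by $\nu_{t_3}$ or by the constant $1$, and $F'$ by $\nu_{t_1}$ or by the constant $1$. Hence (a) gives $0\le h\le1$.

Thus $h\in\mathcal H$, and by (8) the replacement changes the expectation by at most $\eta/3$. By cyclic symmetry, the same holds for the other two replacements. The conditional probability is therefore within $\eta$ of
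$$\mathbb E_{u,v,w}\prod_{i=1}^3 p_{i,t_i,j_i}(e_i).\tag{9}$$

To define $\Lambda$, first draw uniform $u,v,w$. Then, independently for each $i$ and $t\in\mathbb F_q$, set $\Lambda_i(t)=j$ with probability $p_{i,t,j}(e_i)$. The probability that $\Lambda_i(t_i)=j_i$ for all $i$ is exactly (9). ∎

## Appendix C: Proof of Claim 12

The argument follows Håstad's Fourier analysis [9]. For a constraint $(p,p',\pi)$, write $f=f_1(p,\cdot)$, $g=f_2(p',\cdot)$ and $h=f_3(p',\cdot)$. Expand these in the characters $b\mapsto(-1)^{\sum_l\beta_l\cdot b_l}$. By Parseval's identity, the squared Fourier coefficients of each function sum to at most one.

For $\beta\in G^{\Sigma'}$, let $|\beta|$ be the number of indices $l$ with $\beta_l\ne0$. Define $\pi\beta\in G^\Sigma$ by $(\pi\beta)_{l_0}=\sum_{l:\pi(l)=l_0}\beta_l$. With $\mathrm{wt}$ denoting Hamming weight, the noise contributes the factor
$$N_\beta=\mathbb E(-1)^{\sum_l\beta_l\cdot\xi_l}=\prod_l\Big(1-\frac{\mathrm{wt}(\beta_l)}m\Big).$$
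For $\beta\ne0$, we have $N_\beta^2\le\mathrm e^{-2|\beta|/m}\le m/|\beta|$. Averaging over $a,b,\xi$ gives
$$\mathbb E_{\mu_s}f_1f_2f_3=\mathbb E_{(p,p',\pi)}\sum_\beta\hat f(\pi\beta)\,\hat g(\beta)\,\hat h(\beta)\,N_\beta\,(-1)^{s\cdot\sum_l\beta_l}.$$

If $\pi\beta=0$, then $\sum_l\beta_l=0$, and the term does not depend on $s$. By Cauchy–Schwarz, the remaining terms contribute at most $\sqrt{m\sigma'}$ in absolute value, where
$$\sigma'=\mathbb E_{(p,p',\pi)}\sum_{\beta:\,\pi\beta\ne0}\frac{\hat f(\pi\beta)^2\,\hat g(\beta)^2}{|\beta|}.$$

It remains to show that $\sigma'\le\sigma$. Assign values to the variables independently as follows. For $p$, choose $\alpha\ne0$ with probability $\hat f(\alpha)^2$, and then a uniform index in its support. For $p'$, choose $\beta\ne0$ with probability $\hat g(\beta)^2$, and then a uniform index in its support. With the remaining probability, use an arbitrary value.

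If $\alpha=\pi\beta\ne0$, every index in the support of $\alpha$ has a preimage under $\pi$ in the support of $\beta$. The constraint is then satisfied with probability at least $1/|\beta|$. So the expected fraction of satisfied constraints is at least $\sigma'$, which gives $\sigma'\le\sigma$. ∎

## Appendix D: Proof of Claim 13

Write $\Phi,g,\omega$ for the objects associated with $\mathbf t$, and $\Phi',g',\omega'$ for those associated with $\mathbf t'$. By (6), we have $|\Phi-\Phi'|\le\zeta/\gamma=1/M$ pointwise. Hence $|g-g'|\le1$. With $Z=\sum_z g(z)$ and $Z'=\sum_z g'(z)$, the total variation distance satisfies
$$\Delta:=\tfrac12\|\omega-\omega'\|_1\le\frac{\|g-g'\|_1+|Z-Z'|}{2Z}\le\frac{|\mathcal Z|}{Z}.$$

Call two keys *adjacent* if they differ in exactly one entry, and let
$$\mathcal C=\Big\{z:\ \Phi(z)\le\frac1K-\frac1{2K^2}\Big\}.$$
The function $\Phi$ is a sum of $K$ nonnegative contributions, one for each entry of the key. Let $z^*$ minimize every contribution. By (5), each contribution at $z^*$ is at most $1/(4K^2)$. We observe three facts.

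1. *Every $z\in\mathcal C$ has $\omega(z)\ge\Delta$.* Indeed, $g(z)\ge M/(2K^2)=|\mathcal Z|$.
2. *The set $\mathcal C$ is connected.* Changing the entries of a key to those of $z^*$, one at a time, never increases $\Phi$.
3. *Every key $z$ in the support of $\omega$ or $\omega'$ is in $\mathcal C$ or adjacent to it.* If $g(z)>0$, then $\Phi(z)\le1/K$. If $g'(z)>0$, then $\Phi'(z)\le1/K-1/M$, so again $\Phi(z)\le1/K$. Change the entry with the largest contribution to that of $z^*$. The new value of $\Phi$ is at most
$$\Big(1-\frac1K\Big)\frac1K+\frac1{4K^2}<\frac1K-\frac1{2K^2}.$$

The measures $(\omega-\omega')_+$ and $(\omega'-\omega)_+$ both have mass $\Delta$. By facts 2 and 3, we can transport the first to the second along simple paths whose interior vertices lie in $\mathcal C$. For adjacent keys, let $F(z,z')$ be the total mass using the step from $z$ to $z'$. Put
$$\mathrm{out}(z)=\sum_{z'}F(z,z'),\qquad\mathrm{in}(z)=\sum_{z'}F(z',z).$$
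Then $\mathrm{out}-\mathrm{in}=\omega-\omega'$.

If $z\in\mathcal C$, then $\mathrm{out}(z)\le\Delta\le\omega(z)$, because the paths are simple. If $z\notin\mathcal C$, only paths starting at $z$ leave it, so again $\mathrm{out}(z)\le\omega(z)$.

Give probability $F(z,z')$ to each adjacent pair $(z,z')$, and probability $\omega(z)-\mathrm{out}(z)$ to each pair $(z,z)$. These numbers are nonnegative. The first marginal is $\omega$, and the second is $\omega-\mathrm{out}+\mathrm{in}=\omega'$. This is the required coupling. ∎
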